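\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\fa}{\mathrm{fa}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{The Exact Worst-Case Bias of Baselines and Critics\\
in Stochastic Computation Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{stochastic computation graph}, the gradient of the expected cost can be estimated with a critic minus a baseline in place of the sampled cost. Weber, Heess, Buesing and Silver gave graphical conditions that suffice for this estimator to be unbiased. Such conditions say nothing when they fail, as they typically do for bootstrapped values under partial observability. We determine what happens in every graph, for value functions conditioned on arbitrary sets and bootstrapped to any depth, including temporal-difference fixed points. Two polynomial-time d-separation tests give a necessary and sufficient condition for unbiasedness. When a critic fails them, the same tests give the exact worst-case bias of the whole estimator, for bounded costs and scores normalized in $L^1$. As an application, we compute this bias for generalized advantage estimation with finite-window value functions in partially observed decision processes.
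\end{abstract}

\section{Introduction}

Many objectives in reinforcement learning (RL) and probabilistic modeling are expected costs in a stochastic computation graph (SCG). \citet{schulman2015} derived an unbiased gradient estimator for every such graph. The main theorem of \citet[Theorem~2]{weber2019}, which extends the policy gradient theorem \citep{sutton2000}, lets one replace the cost in this estimator by a critic minus a baseline. Critics and baselines are defined there by orthogonality to the score, and the theorem is applied through two graphical conditions. The value function of a set of non-descendants of a node $v$ is a baseline for $v$. The value function of a set that contains $v$ and separates $\log p(v)$ from the cost is a critic. Bootstrapping is allowed when nesting or Markov conditions guarantee that it reproduces these value functions.

Later work has enlarged the supply of unbiased estimators, through trajectory-wise control variates \citep{cheng2019,huang2020}, hindsight information \citep{mesnard2021,meulemans2023} and privileged critics \citep{baisero2022,ebi2026}. In the other direction, state-based critics are known to be biased in some problems \citep{baisero2022,lyu2023}, and \citet{gozel2026} analyzes an aliased temporal-difference critic in closed form in one model. These are sufficient conditions or analyses of particular designs. To our knowledge, no earlier result decides for a general graph which bootstrapped critics are unbiased, or gives the largest bias of the others.

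We answer both questions. A bootstrapped value is a mixture of iterated conditional expectations of the cost, and we show that each term is of one of three kinds. Either it always reproduces the gradient, or it always contributes zero, or its contribution can be chosen independently of the gradient, with either sign. The kind is read off the graph by d-separation. Moreover, the worst cases of all terms, nodes and costs can be approached together. This gives an exact formula for the worst-case bias (Theorem~\ref{thm:main}) and a complete form of the theorem of \citeauthor{weber2019} (Corollary~\ref{cor:iff}).

The nearest methods come from causal inference. \citet{pearl2010} compare two adjustment sets by shrinking them to Markov boundaries. Our tests apply their deletion step along a sequence of sets and in both directions. \citet{freni2026} formulate the general problem of verifying an identification formula. Our proofs also use the c-component factorization of \citet{tian2002}, the linear independence of homomorphism numbers \citep[see][]{lovasz2012}, and two standard devices, tensor powers and additive secret sharing.

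Section~\ref{sec:scg} recalls the basic estimator. Section~\ref{sec:value} defines the tests and states the main theorem. Section~\ref{sec:rl} applies it to RL, and Section~\ref{sec:ex} works through small graphs.

\paragraph{Notation.}
The parents of $u$ form the set $h_u$, and $\fa(u)=h_u\cup\{u\}$. We write $v\prec w$ if $w$ descends from $v$, and $\An(X)$ for the ancestors of $X$. Each node is its own ancestor and descendant. We write $P_X$ for conditional expectation given the nodes in $X$. The statement $Y\perp Y'\mid X$ means that $Y\setminus X$ and $Y'\setminus X$ are disjoint and d-separated by $X$, with no special treatment of deterministic nodes.

\emph{The proofs are collected in the appendix.}

\section{Gradient estimation in stochastic computation graphs}\label{sec:scg}

An SCG is a finite directed acyclic graph of stochastic and deterministic nodes. One parentless deterministic node is the parameter $\theta$. We take it to be scalar, which covers directional derivatives. Some childless deterministic nodes are real-valued costs $\ell$, and $\cJ(\theta)=\E[\sum_\ell\ell]$. The score of a stochastic node is $s(v,\theta)=\frac{d}{d\theta}\log p(v\mid h_v)$, where derivatives pass through deterministic nodes only.

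\begin{theorem}[\citealp{schulman2015}]\label{thm:scg}
If the node functions and densities are differentiable and differentiation commutes with integration, then
\[
\frac{d\cJ}{d\theta}=\E\Big[\sum_v s(v,\theta)\sum_{\ell\succ v}\ell+\sum_\ell\frac{d\ell}{d\theta}\Big].
\]
\end{theorem}

We need to keep track of the variables on which a score depends.

\begin{definition}[Channel]
A \textbf{channel} $\gamma$ into a stochastic node $v$ is a path $\theta=w_0\to w_1\to\dots\to w_m=v$ with deterministic interior nodes. Its \textbf{source} is $X_\gamma=\{v\}\cup K_\gamma$, where $K_\gamma=h_{w_1}\cup\dots\cup h_{w_m}$.
\end{definition}

The chain rule writes $s(v,\theta)$ as a sum of one term $s_\gamma$ for each channel into $v$, and $s_\gamma$ is a function of $X_\gamma$. In the simplest case the only channel is an edge $\theta\to v$, and its source is $\fa(v)$.

A \emph{model} specifies the conditional distributions, the (possibly vector-valued) node functions and the value of $\theta$. We require that Theorem~\ref{thm:scg} holds, that the costs and the $s_\gamma$ are square integrable, and that $s_\gamma$ has mean zero given the non-descendants of $v$. A model is \emph{finite} if its stochastic nodes take finitely many values. It is \emph{normalized} if $\E|s_\gamma|\le1$ and $|\ell|\le1$ for all channels and costs.

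Nodes with no stochastic ancestor are constants. Once the channels have been listed, we drop these nodes from the graph and from all sets.

\section{Value based methods}\label{sec:value}

\subsection{Bootstrapped values}

\begin{definition}[Chain]
A \textbf{chain} is a sequence $\bX=(X_1,\dots,X_k)$ of arbitrary sets of nodes, with $k\ge0$. Its value for a cost $\ell$ is
\[
V(\bX;\ell)=P_{X_1}P_{X_2}\cdots P_{X_k}\,\ell .
\]
\end{definition}

The empty chain gives the sampled cost, and $k=1$ gives the value functions of \citet{weber2019}. In general the cost is regressed on $X_k$, the result is regressed on $X_{k-1}$, and so on. We study the estimators
\begin{equation}\label{eq:est}
\widehat\nabla=\sum_v s(v,\theta)\sum_{\ell\succ v}A_{v\ell}+\sum_\ell\frac{d\ell}{d\theta},
\qquad
A_{v\ell}=\sum_{\bX}\alpha_{v\ell}(\bX)\,V(\bX;\ell),
\end{equation}
where the real weights $\alpha_{v\ell}$ are absolutely summable and do not depend on the model.

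Infinite sums are allowed in order to cover recursive definitions. Consider a system
\[
V_i=P_{X_i}\Big(\omega_i\,\ell+\sum_j\omega_{ij}V_j\Big),\qquad i=1,\dots,n,
\]
with nonnegative coefficients and $(\omega_{ij})$ of spectral radius below one. Its Neumann series writes each $V_i$ as a summable combination of chains. So \eqref{eq:est} includes $k$-step returns, $\lambda$-returns and temporal-difference fixed points, whether or not the sets are Markov.

\subsection{Tests for baselines and critics}

Fix a channel $\gamma$ into $v$, a cost $\ell\succ v$ and a chain. Put $X_0=X_\gamma$ and $X_{k+1}=\{\ell\}$. We modify $X_1,\dots,X_k$ in two stages.
\begin{enumerate}
\item \textbf{Close.} While a deterministic node outside some $X_t$ has all its parents in $X_t$, add it to $X_t$ \citep[as in][]{geiger1990}.
\item \textbf{Tighten.} While there is a node $u\in X_t$ with $\{u\}\perp X_{t-1}\mid X_t\setminus\{u\}$ or $\{u\}\perp X_{t+1}\mid X_t\setminus\{u\}$, delete $u$ from $X_t$.
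\end{enumerate}
The end sets are never changed, and the sets are not closed a second time. A chain that admits no deletion is \emph{tight}.

\begin{definition}[The two tests]
A chain passes the \textbf{critic test} if, after closing and tightening,
\[
X_0\perp X_{t+1}\mid X_t\qquad\text{for }t=1,\dots,k.
\]
It passes the \textbf{baseline test} if, after closing and tightening, $X_1$ contains no descendant of $v$. It is \textbf{faulty} if it passes neither.
\end{definition}

\begin{property}\label{prop:tests}
The tests take time polynomial in $k$ and in the size of the graph. Their outcome does not depend on the order of deletions, and no chain passes both.
\end{property}

\subsection{The bias of the estimator}

A \emph{pair} $(\gamma,\ell)$ consists of a channel into some $v$ and a cost $\ell\succ v$. Its true and estimated contributions are $G_{\gamma\ell}=\E[s_\gamma\ell]$ and $\widehat G_{\gamma\ell}=\E[s_\gamma A_{v\ell}]$. By Theorem~\ref{thm:scg},
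\begin{equation}\label{eq:bias}
\mathrm{bias}:=\E\widehat\nabla-\frac{d\cJ}{d\theta}=\sum_{(\gamma,\ell)}\big(\widehat G_{\gamma\ell}-G_{\gamma\ell}\big).
\end{equation}
Let $c_{\gamma\ell}$ be the sum of $\alpha_{v\ell}$ over the chains that pass the critic test. Let $r_{\gamma\ell}$ and $\bar r_{\gamma\ell}$ be the sums of $\alpha_{v\ell}$ and of $|\alpha_{v\ell}|$ over the faulty chains.

\begin{theorem}[Exact worst-case bias]\label{thm:main}
Consider any SCG and any estimator \eqref{eq:est}.
\begin{enumerate}
\item[(i)] In every model and for every pair,
\[
|\widehat G_{\gamma\ell}-c_{\gamma\ell}G_{\gamma\ell}|\le\bar r_{\gamma\ell}\,\E|s_\gamma|\,\|\ell\|_\infty .
\]
If $\bar r_{\gamma\ell}=0$, the left side vanishes for unbounded costs too.
\item[(ii)] Choose, for every pair, numbers with $|G^*_{\gamma\ell}|\le1$ and $|\widehat G^*_{\gamma\ell}-c_{\gamma\ell}G^*_{\gamma\ell}|\le|r_{\gamma\ell}|$. There is a sequence of finite normalized models along which $(G_{\gamma\ell},\widehat G_{\gamma\ell})\to(G^*_{\gamma\ell},\widehat G^*_{\gamma\ell})$ for all pairs at once.
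\item[(iii)] If for each pair the weights of the faulty chains have a common sign, then
\[
\sup_{\text{normalized models}}|\mathrm{bias}|=\sum_{(\gamma,\ell)}\big(|1-c_{\gamma\ell}|+|r_{\gamma\ell}|\big).
\]
Without the sign condition, the right side is a lower bound, already for finite models.
\end{enumerate}
\end{theorem}

The sign condition holds in the usual situation, where a nonnegative mixture of chains serves as the critic and the baseline conditions on non-descendants. Part (ii) shows that a single faulty chain can reverse the gradient: its contribution can be close to $-1$ while the true one is close to $+1$.

The next result needs no sign condition on the faulty chains.

\begin{corollary}[Complete baseline--critic theorem]\label{cor:iff}
Let $A_{v\ell}=Q_{v\ell}-B_{v\ell}$, where $Q_{v\ell}$ is a countable convex combination of chain values and $B_{v\ell}$ is a summable nonnegative combination. The following are equivalent.
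\begin{enumerate}
\item[(a)] The estimator is unbiased in every model.
\item[(b)] It is unbiased in every finite model.
\item[(c)] For every pair, each chain with positive weight in $Q_{v\ell}$ passes the critic test, and each chain with positive weight in $B_{v\ell}$ passes the baseline test.
\end{enumerate}
\end{corollary}

In particular, the bias of a critic cannot be offset in all models by a biased baseline, by other critics in the mixture, or by errors at other nodes and costs.

\section{Applications in RL}\label{sec:rl}

Consider a partially observed decision process with stochastic states $z_0,\dots,z_T$, a reactive policy and a terminal cost. Its edges are $z_T\to\ell$ and, for $0\le t<T$,
\[
z_t\to o_t\to a_t\to z_{t+1},\qquad z_t\to z_{t+1},\qquad\theta\to a_t .
\]
The value function $V_j$ sees a window of $m\ge0$ past steps,
\[
W_j=\{o_j\}\cup\{o_i,a_i:\max(0,j-m)\le i<j\}.
\]
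Generalized advantage estimation \citep{schulman2016} with $\lambda\in[0,1]$ gives $a_t$ the advantage $Q_t-V_t$, where
\[
Q_t=(1-\lambda)\sum_{j=t+1}^{T-1}\lambda^{j-t-1}V_j+\lambda^{T-1-t}\ell .
\]

\begin{corollary}[Finite-window critics]\label{cor:gae}
The supremum of $|\mathrm{bias}|$ over normalized models equals
\begin{align*}
2\sum_{n=m+1}^{T-1}(\lambda^m-\lambda^n)&\qquad\text{if }V_j=\E[\ell\mid W_j]\quad\text{(regression on returns)},\\
2\sum_{n=m+1}^{T-1}(1-\lambda^{n-m})&\qquad\text{if }V_j=\E[Q_j\mid W_j]\quad\text{(the TD$(\lambda)$ fixed point)}.
\end{align*}
\end{corollary}

For $\lambda<1$ the two ways of fitting behave very differently. With regression on returns, the bias per action is at most $2\lambda^m$ at every horizon. At the TD$(\lambda)$ fixed point, the worst-case bias per action tends to $2$ as $T\to\infty$, for every fixed window. This gives a worst-case reason for fitting values to Monte Carlo targets while keeping $\lambda<1$ in the advantage, a design used for instance by \citet{qi2026}.

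\section{Worked examples}\label{sec:ex}

In the first three examples the only channel is the edge $\theta\to v$, and all random nodes other than $\ell$ are stochastic.

\begin{example}[Bootstrapping can create bias]
In $v\to m_1\to m_2\to\ell$, the chains $(\{m_1\})$, $(\{m_2\})$ and $(\{m_1\},\{m_2\})$ pass the critic test. The chain $(\{m_2\},\{m_1\})$ is tight and faulty.
\end{example}

\begin{example}[Bootstrapping can remove bias]
Add the path $v\to y\leftarrow u\to\ell$. The chain $(\{m_1,y\})$ is faulty. The chain $(\{m_1,y\},\{m_2\})$ passes the critic test, because tightening deletes $y$. It is unbiased although the Bellman equation between these two sets is false in general.
\end{example}

\begin{example}[Linear Gaussian models do not suffice]
Take $v\to y\leftarrow u\to\ell$ and $v\to\ell$. The chain $(\{u,y\},\{u,v\},\{v,y\},\{u\})$ is tight and faulty. In a linear Gaussian model its value is an affine function of $u$, and so contributes zero. If instead $u,v$ are fair bits, $y=uv$, $\ell=u$ and the score is $v-\frac12$, it contributes $1/16$.
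\end{example}

\begin{example}[The whole source matters]
Let $z$ be a uniform sign and let $\pi=\theta z$ be a deterministic node. Draw the sign $v$ with probability proportional to $e^{\pi v}$, and let $\ell=zv$. At $\theta=0$ the gradient is $1$. Yet $\E[\ell\mid\pi,v]=0$, although $\{\pi,v\}$ determines $\log p(v)$. So for channels with interior nodes, the critic condition of \citet[Definition~5]{weber2019} must be read with the score in place of $\log p(v)$. Our source contains $z$, and the critic test rejects this set.
\end{example}

\section{Conclusion}

Two d-separation tests decide whether bootstrapped baselines and critics are unbiased, and they give the exact worst-case bias of a critic that is not. The results concern exact regressions and do not address approximation error or variance. The extremal models have large state spaces and scores concentrated on rare events, so the bias can be smaller under stronger assumptions. When faulty chains carry weights of both signs, we only bound the worst case between the expressions with $|r|$ and with $\bar r$.

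\appendix
\section{Proofs}

Most of the argument takes place in \emph{relaxed models}. In these, every node $u$, deterministic or not, is a finite random variable $x_u$ with strictly positive conditional probabilities given its parents. We use two facts about d-separation. It implies conditional independence in every model, relaxed or not \citep{lauritzen1990}. Conversely, a conditional independence that holds in all relaxed models is a d-separation \citep{meek1995}.

Section~\ref{app:comp} shows that the tests are sound and that relaxed models can be realized as SCG models. Sections~\ref{app:diag}--\ref{app:tests} show that the tests are complete. Section~\ref{app:main} amplifies any failure of the tests to the largest possible bias.

\subsection{Computation lemmas}\label{app:comp}

\begin{lemma}[Soundness]\label{lem:sound}
Tightening preserves $P_{X_0}P_{X_1}\cdots P_{X_{k+1}}$ in every model and every relaxed model. In every model, $\E[s_\gamma V(\bX;\ell)]$ equals $G_{\gamma\ell}$ if $\bX$ passes the critic test, and equals $0$ if $\bX$ passes the baseline test.
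\end{lemma}
\begin{proof}
If $\{u\}\perp Y\mid X\setminus\{u\}$, then $P_XP_Y=P_{X\setminus\{u\}}P_Y$. Taking adjoints gives $P_YP_X=P_YP_{X\setminus\{u\}}$. This proves the first claim. In a model, closing changes no $\sigma$-field, so we may assume the chain has been closed and tightened. The critic test gives $P_{X_0}P_{X_t}P_{X_{t+1}}=P_{X_0}P_{X_{t+1}}$, which removes $X_1,\dots,X_k$ in turn. The baseline test makes the value a function of non-descendants of $v$.
\end{proof}

\begin{lemma}[Realization]\label{lem:real}
Take a relaxed model with rational probabilities and an injective real function $g_\ell(x_\ell)$ for each cost. For each channel $\gamma$ into a node $v$, take a function $f_\gamma(x_{X_\gamma})$ with $P_{K_\gamma}f_\gamma=0$. There is a finite model of the SCG that carries variables $x$ with the same joint law, in which $\ell=g_\ell(x_\ell)$ and $s_\gamma=f_\gamma$. For every closed set $X$, its operator $P_X$ acts on functions of $x$ as in the relaxed model.
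\end{lemma}
\begin{proof}
Treat the deterministic nodes $d$ in reverse topological order. At each step let $x$ denote all the current variables. By rationality we can write $x_d=F(x_{h_d},U)$ with $U$ uniform on some $\mathbb Z_N$. Give each parent of $d$ (there is at least one) a new independent uniform \emph{share} in $\mathbb Z_N$, read only by $d$. Let $U$ be the sum of the shares. Then $d$ is deterministic and the law of $x$ is unchanged.

If a closed set $X$ misses a parent of $d$, the shares it sees are independent of $x$. Otherwise $X\supseteq\fa(d)$, and the law of the shares given $x$ depends only on $x_{\fa(d)}$. In both cases the visible shares are independent of $x$ given $x_X$. So $P_X$ is unchanged on functions of $x$. At the end, relabel the states of each cost by $g_\ell$.

We now insert $\theta$, at the value $0$. For each channel $w_0\to\dots\to w_m=v$, put $y_0=\theta$ and $y_j=y_{j-1}\otimes e(x_{h_{w_j}})$, where $e$ is one-hot encoding. Let $y_j$ be a separate extra output of $w_j$ for $0<j<m$, read only by $w_{j+1}$. All functions are taken locally constant in the discrete coordinates. Given $x_v$, the number $\theta f_\gamma$ is a linear function of $y_m$. So we may give $v$ the law proportional to $p(x_v\mid x_{h_v})\exp(\theta\sum_\gamma f_\gamma)$, summing over the channels into $v$. Each $f_\gamma$ is centered, so $s_\gamma=f_\gamma$ at $\theta=0$. The extra outputs vanish there and change no $\sigma$-field.
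\end{proof}

From now on we work in relaxed models. We write $p_u$ for the conditional density of $x_u$ with respect to an arbitrary positive probability measure $\mu_u$. All integrals use these measures.

Given a set $X$, link $u,u'\in\An(X)$ when $\fa(u)\cap\fa(u')\not\subseteq X$. A \emph{block} of $X$ is a pair $b=(D,H)$, where $D$ is a connected class and $H=D\setminus X$ is its set of \emph{hidden} nodes. Its \emph{boundary} is $\partial b=\bigcup_{u\in D}\fa(u)\setminus H\subseteq X$. Every hidden node has a child in $D$. The density of $x_X$ is $\prod_bZ_b$, where
\[
Z_b(x_{\partial b})=\int\prod_{u\in D}p_u\;d\mu(x_H).
\]
Let $R_b$ integrate $x_H$ against $\prod_{u\in D}p_u/Z_b$. For blocks of $X$ these operators commute. Each $R_b$ fixes functions not involving $x_H$ and introduces only variables in $\partial b$. For any family $\mathcal E$ of blocks of $X$, the factorization gives
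\begin{equation}\label{eq:R}
P_{X[\mathcal E]}=\Big(\prod_{b\in\mathcal E}R_b\Big)P_{\An(X)},
\qquad\text{where }X[\mathcal E]=\An(X)\setminus\bigcup_{(D,H)\in\mathcal E}H .
\end{equation}
Taking all the blocks gives $P_X$.

A node of $\An(X)$ is \emph{exposed} to $Y$ if it lies in $Y$ or has a child in $\An(Y)\setminus\An(X)$. A block of $X$ is \emph{active} for $Y$ if one of its hidden nodes is exposed to $Y$.

\begin{lemma}[Blocks]\label{lem:block}
\leavevmode
\begin{enumerate}
\item[(a)] A block of $X$ inactive for $Y$ is a block of $X\cup Y$. A block of $X$ that is also a block of $Y$ is inactive for $Y$.
\item[(b)] Let $w\in\An(X)$ have no child in $\An(Y)\setminus\An(X)$. If $\psi(x_{\An(Y)})$ does not involve $x_w$, neither does $P_{\An(X)}\psi$.
\item[(c)] If $u\in X$ is neither exposed to $Y$ nor on the boundary of a block active for $Y$, then $\{u\}\perp Y\mid X\setminus\{u\}$.
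\item[(d)] If $\An(Y)\cap\An(Y')\subseteq\An(X)$ and no block of $X$ is active for both $Y$ and $Y'$, then $Y\perp Y'\mid X$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Inactivity says that $H$ misses $Y$ and that all children of $H$ in $\An(X\cup Y)$ lie in $D$. Both statements follow.

(b) The operator integrates $\psi$ against the $p_u$ with $u\in\An(Y)\setminus\An(X)$.

(c) By (b), $P_{\An(X)}\psi(x_Y)$ involves only exposed nodes. By \eqref{eq:R}, $P_X\psi$ does not involve $x_u$. This holds in all relaxed models.

(d) The sets $\An(Y)\setminus\An(X)$ and $\An(Y')\setminus\An(X)$ are disjoint and have no edge between them. So $P_{\An(X)}$ is multiplicative on products $\psi(x_Y)\psi'(x_{Y'})$. The two resulting factors involve hidden nodes of different blocks, so $P_X$ is multiplicative too.
\end{proof}

\subsection{The diagram of a tight chain}\label{app:diag}

Fix the end sets $X_0$ and $X_{k+1}$. A \emph{diagram} has finitely many vertices, each with a node of the graph as its type. A \emph{copy} of a set of nodes is a choice of one vertex for each type in the set. The diagram carries:
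\begin{itemize}
\item two \emph{terminals}, a copy of $X_0$ and a copy of $X_{k+1}$;
\item finitely many \emph{factors}, where a factor of type $u$ is a copy of $\fa(u)$, and its vertex of type $u$ is its \emph{head};
\item finitely many \emph{poles}, each consisting of a block $b$ with $H\ne\emptyset$ and a copy of $\partial b$.
\end{itemize}
Repetitions are allowed. Given functions $f$ and $g$ on the two terminals, the \emph{value} of the diagram is $\int fg\prod_{\text{factors}}p_u\big/\prod_{\text{poles}}Z_b$, with one variable per vertex.

A vertex in a terminal or a pole is \emph{pinned}, and any other vertex is \emph{free}. A \emph{petal} is a connected class of factors, where two factors are linked if they share a free vertex. The \emph{shape} of a pole is the petal with one factor for each node of $D$, built on new free vertices for $H$ and on the pole's copy of $\partial b$. A diagram is \emph{reduced} if:
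\begin{itemize}
\item[(R1)] every free vertex lies in at least two factors;
\item[(R2)] no petal is the shape of one of its poles, up to renaming free vertices.
\end{itemize}

We now attach a diagram to a chain. A \emph{run} consists of an interval $[i,j]\subseteq[1,k]$ and a common block $b$ of $X_i,\dots,X_j$ that is active for $X_{i-1}$ as a block of $X_i$, and active for $X_{j+1}$ as a block of $X_j$. By Lemma~\ref{lem:block}(a), distinct runs of one block are disjoint. Choose one time in each run, and say that its block is \emph{cut} at that time.

For $t=0,\dots,k$, \emph{layer} $t$ has one vertex and one factor for each node of $\An(X_t\cup X_{t+1})$. For $1\le t\le k$ and $u\in\An(X_t)$, glue layers $t-1$ and $t$ as follows.
\begin{itemize}
\item Identify the two vertices of type $u$, unless $u\in H$ for a block cut at $t$.
\item Identify the two factors of type $u$, unless $u\in D$ for a block cut at $t$.
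\end{itemize}
Each block cut at $t$ gives a pole on the vertices of types $\partial b$ shared by these two layers. The terminals are $X_0$ in layer $0$ and $X_{k+1}$ in layer $k$. Call the result $\Gamma(\bX)$. Each of its vertices and factors occupies an interval of layers.

The choice of cut times does not matter. Suppose $t$ and $t+1$ belong to a run of $(D,H)$. By Lemma~\ref{lem:block}(a), the vertices of types $H$ in layer $t$ meet only the factors of types $D$ in that layer. They are in no pole created at $t$ or $t+1$, and the boundary vertices persist through both times. Moving the cut from $t$ to $t+1$ passes this copy of $(D,H)$ from one side to the other and changes no incidence. In particular, the construction is symmetric under reversal of $X_0,\dots,X_{k+1}$.

\begin{lemma}\label{lem:value}
The value of $\Gamma(\bX)$ is $\E[f\,P_{X_1}\cdots P_{X_k}g]$.
\end{lemma}
\begin{proof}
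Let $X_t'=X_t[\mathcal E]$, where $\mathcal E$ consists of the blocks active for $X_{t-1}$. By \eqref{eq:R} and Lemma~\ref{lem:block}(b), $P_{X_t}P_{X_{t-1}}=P_{X_t'}P_{X_{t-1}}$. By induction, $P_{X_k}\cdots P_{X_1}f=P_{X_k'}\cdots P_{X_1'}f$. So the expectation equals $\E[fg_1]$, where $g_{k+1}=g$ and $g_t=P_{X_t'}g_{t+1}$.

Call a block $b=(D,H)$ of $X_t$ \emph{spent} if there is no $j\in[t,k]$ such that $b$ is a block of $X_t,\dots,X_j$ and, as a block of $X_j$, is active for $X_{j+1}$. We show by backward induction that $P_{\An(X_t)}g_{t+1}$ does not involve $x_H$ when $b$ is spent. Such a block is inactive for $X_{t+1}$. By Lemma~\ref{lem:block}(b), it suffices to show that $g_{t+1}$ involves no $w\in H$.

This is clear if $t=k$ or $w\notin\An(X_{t+1})$. Otherwise $w$ is hidden in a block $b'$ of $X_{t+1}$. If $b'$ is active for $X_t$, then $w\notin X'_{t+1}$. If not, Lemma~\ref{lem:block}(a) gives $b'=b$. This block is then spent at $t+1$, and the induction hypothesis and \eqref{eq:R} apply.

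So spent blocks can be omitted. This gives $g_t=P_{X_t''}g_{t+1}$, where $X_t''=X_t[\mathcal E_t]$ and $\mathcal E_t$ consists of the blocks whose runs start at $t$. Cut each run at its start. Then $\E[fg_1]$ is the integral of $fg$ times the joint densities of the layers, divided by the densities of the sets $X_t''$ along which they are glued. The density of $X_t''$ is $\prod_{b\in\mathcal E_t}Z_b$ times the $p_u$ of the nodes of $\An(X_t)$ outside these blocks. These $p_u$ cancel the duplicated factors.
\end{proof}

For $u\in\An(X_t)$, let $b_t(u)$ be the block of $X_t$ containing $u$.

\begin{lemma}\label{lem:prop}
Let a factor of type $u$ occupy layers $i-1,\dots,j$, with $i\le j$, and let $b_i(u)$ be active for $X_{i-1}$. Then $b_t(u)$ is inactive for $X_{t+1}$ for all $t\in[i,j]$. Consequently $\fa(u)\setminus X_i\subseteq\fa(u)\setminus X_{j+1}$.
\end{lemma}
\begin{proof}
Otherwise take a shortest $[i',j']\subseteq[i,j]$ with $b_{i'}(u)$ active for $X_{i'-1}$ and $b_{j'}(u)$ active for $X_{j'+1}$. For $i'\le t<j'$, the block $b_t(u)$ is inactive for $X_{t+1}$, and $b_{t+1}(u)$ is inactive for $X_t$. They are equal by Lemma~\ref{lem:block}(a). So $[i',j']$ is a run, and its cut splits the factor, a contradiction. The last claim holds because the hidden nodes of $b_t(u)$ avoid $X_{t+1}$.
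\end{proof}

\begin{lemma}\label{lem:reduced}
The diagram of a tight chain is reduced.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:block}(c), tightness has the following consequence for $1\le t\le k$ and $Y=X_{t\pm1}$.
\begin{itemize}
\item[(T)] Each $u\in X_t$ is exposed to $Y$ or lies on the boundary of a block active for $Y$. In particular, if $u\notin Y$ and $u$ has no child in $\An(X_t\cup Y)$, then $b_t(u)$ is active for $Y$.
\end{itemize}

\emph{Proof of (R1).} Suppose a free vertex of type $u$, occupying layers $i,\dots,j$, lies in only one factor. That factor has type $u$ and occupies the same layers, and $u$ has no child in them. So $u\in X_t\cup X_{t+1}$ for $i\le t\le j$. Also $u\notin X_i\cup X_{j+1}$, since otherwise the vertex would be terminal or extend further. Thus $i<j$ and $u\in X_{i+1}\cap X_j$. By (T), $b_{i+1}(u)$ is active for $X_i$ and $b_j(u)$ is active for $X_{j+1}$. This contradicts Lemma~\ref{lem:prop}.

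\emph{Proof of (R2).} Suppose a petal is the shape of the pole of a block $b=(D,H)$ cut at $t$. Write $e_u$ ($u\in D$) for its factors and $\bar w$ ($w\in H$) for its free vertices. Every factor containing $\bar w$ belongs to the petal, so $\bar w$ and $e_w$ occupy the same layers. No $e_u$ occupies both $t-1$ and $t$. By connectivity and reversal, we may assume that the petal lies in layers $\le t-1$.

We first show that the petal ends at a cut of $b$. Let $r-1$ be the smallest last layer of an $e_u$, so $r\le t$, and let $e_u$ be any factor ending there. Follow a directed path from $u$ through $H$ to a node $c\in D\setminus H$. Along the path the intervals of the factors can only shrink, so $e_c$ also ends at $r-1$. Its head is a vertex of the pole and persists to layer $t$. Hence $c$ and $u$ lie in $\An(X_r)$, and $b_r(u)$ is cut at $r$.

The free vertices of $e_u$ are in no pole, so their types are hidden in $b_r(u)$ and they end at $r-1$. Its other vertices persist to layer $t$, so their types are not hidden. Thus $\fa(u)\setminus X_r=\fa(u)\cap H$, and every factor sharing a free vertex with $e_u$ ends at $r-1$. By connectivity these statements hold for all $u\in D$. A child of $H$ in $\An(X_r)$ gives a factor of the petal, and so lies in $D$. Therefore $b$ is a block of $X_r$, cut at $r$.

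Move this cut to the start of its run, and call that time $r$ again. Now $b$ is active for $X_{r-1}$, and the whole petal occupies layer $r-1$. We also have:
\begin{itemize}
\item[$(*)$] If $1\le j\le r$ and $\bar w$ occupies layer $j-1$, then $w$ has no child in $\An(X_{j-1})\setminus\An(X_j)$.
\end{itemize}
Indeed, the factor of a child $u$ in layer $j-1$ is $e_u$. It persists to layer $r-1$, and $D\subseteq\An(X_r)$, so $u\in\An(X_j)$.

Since $b$ is active, $(*)$ with $j=r$ shows that $H$ meets $X_{r-1}$. Take the least $j$ for which some $w_0\in H\cap X_j$ has $\bar w_0$ in layer $j$. Then $j\le r-1$, and $j\ge1$ because $\bar w_0$ is free. Call $w\in H$ \emph{present} if $\bar w$ occupies layer $j-1$. The node $w_0$ is present. By minimality and $(*)$, no present node is exposed to $X_{j-1}$ relative to $X_j$. By (T), $w_0$ lies on the boundary of a block $(D',H')$ of $X_j$ active for $X_{j-1}$.

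Let $u\in D'$ be such that $\fa(u)$ contains a present node. The factor of type $u$ in layer $j-1$ is then $e_u$, which occupies layers $j-1,\dots,r-1$. Lemma~\ref{lem:prop} gives
\[
\fa(u)\cap H'=\fa(u)\setminus X_j\subseteq\fa(u)\setminus X_r\subseteq H .
\]
So all nodes of $\fa(u)\cap H'$ are present. By connectivity all of $H'$ is present, and $(D',H')$ is inactive, a contradiction.
\end{proof}

\subsection{An algebraic lemma}

The next tool adapts the classical independence argument for homomorphism numbers to integrals with denominators.

\begin{lemma}\label{lem:rigid}
If reduced diagrams $\Gamma$ and $\Gamma'$ have the same value for all $\mu,p,f,g$, they are isomorphic.
\end{lemma}
\begin{proof}
\emph{Step 1: diagrams without poles.} Write $p_u=1+\phi_u$, so that $\int\phi_u\,d\mu_u(x_u)=0$. For $\Delta$ without poles, let $\tau(\Delta)$ be its value with $\phi$ in place of $p$. We always erase non-terminal vertices that lie in no factor. A vertex is \emph{dangling} if it is the head of one factor and lies in no other. A dangling non-terminal vertex forces $\tau(\Delta)=0$. If there is none, call $\Delta$ \emph{proper}.

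The functions $\tau(\Delta)$ of non-isomorphic proper diagrams are linearly independent. To see this, use states $0,\dots,n$ with $n$ large, and give mass $\epsilon$ to each nonzero state. Let $f,g,\phi_u$ take arbitrary values when all their arguments are nonzero. Let $f$ and $g$ vanish otherwise, and let $\phi_u$ vanish when a parent is $0$. Centering determines the remaining values of $\phi_u$, which are $O(\epsilon)$.

In a nonzero term, a vertex in state $0$ is non-terminal and occurs only as a head. It then occurs at least twice and contributes $O(\epsilon^2)$. So if $\Delta$ has $q$ vertices,
\[
\tau(\Delta)=\epsilon^q\big(\hom(\Delta)+O(\epsilon)\big),
\]
where $\hom(\Delta)$ is the sum of the integrand over nonzero assignments, a polynomial in the arbitrary values. A linear relation among the $\tau(\Delta)$ therefore gives one among the $\hom(\Delta)$ with the smallest $q$. But an injective assignment of $\Delta$ yields a monomial that occurs for no non-isomorphic diagram with $q$ vertices. This proves independence.

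Replace $\phi$ by $z\phi$ and expand at $z=0$. The value of $\Gamma$ becomes a series $\sum_\Delta n_\Gamma(\Delta)\tau(\Delta)$ over proper diagrams, with finitely many terms of each degree. By independence, $n_\Gamma=n_{\Gamma'}$.

\emph{Step 2: petal coordinates.} Suppose $\Gamma\not\cong\Gamma'$, and that $\Gamma$ has at least as many pinned vertices as $\Gamma'$. Let $F$ be its set of pinned vertices, with their types and the terminals. Let $M\ge1$ bound the number of factors in the petals and pole shapes of both diagrams. List all possible petals $\pi_1,\dots,\pi_N$ over $F$ with at most $M$ factors and no dangling free vertex, in order of increasing number of factors.

Let the indeterminate $y_i$ stand for the integral of the product of the $\phi$'s of $\pi_i$ over its free vertices. Expanding $p=1+\phi$, the same integral with $p$ is
\[
\zeta_i=y_i+(\text{a polynomial in }y_1,\dots,y_{i-1}\text{ with constant term }1).
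\]
Hence $\mathbb R[y]=\mathbb R[\zeta]$, and the $\zeta_i$ are algebraically independent.

Let $\sigma$ be an isomorphism from the pinned vertices of $\Gamma$ onto $F$. Integrating out the free vertices leaves $fg\,\zeta^{\beta(\Gamma,\sigma)}$, where $\beta_i$ is the number of petals minus the number of poles of shape $\pi_i$. The same applies to $\Gamma'$. By (R2) there is no cancellation in $\beta$, so $\beta$ determines the diagram. Therefore
\[
S=\sum_\sigma\zeta^{\beta(\Gamma,\sigma)}-\sum_{\sigma'}\zeta^{\beta(\Gamma',\sigma')}\ne0 .
\]
The second sum may be empty.

\emph{Step 3: vanishing coefficients.} Expand $S$ as a power series in $y$. A monomial $y^m$ defines a diagram $\Delta_m$, obtained by attaching its petals to $F$. Call $m$ \emph{full} if each non-terminal vertex of $F$ lies in more than $M$ factors of $\Delta_m$. Then $\Delta_m$ is proper, and $F$ consists exactly of its terminal vertices and its vertices lying in more than $M$ factors.

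In any term of the expansion of $\Gamma$ or $\Gamma'$, vertices of these two kinds are pinned. If the term is isomorphic to $\Delta_m$, they are all the pinned vertices, by maximality of $|F|$. The number of isomorphisms $\sigma$ carrying that term to $y^m$ then equals the number $\kappa$ of automorphisms of $F$ fixing $m$. So for full $m$, the coefficient of $y^m$ in $S$ is $\kappa\,(n_\Gamma(\Delta_m)-n_{\Gamma'}(\Delta_m))=0$.

\emph{Step 4: contradiction.} Let $\beta$ be the lexicographically least exponent of $S$ as a Laurent polynomial in $\zeta$. Put $\mathcal D=\prod_{i:\beta_i<0}(\partial/\partial y_i)^{M+1}$. Every non-terminal vertex of $F$ lies in a pole of the diagram described by $\beta$. So $\mathcal D$ annihilates every monomial that is not full, and Step 3 gives $\mathcal DS=0$.

On the other hand,
\[
\frac{\partial\zeta^\beta}{\partial y_i}=\beta_i\frac{\zeta^\beta}{\zeta_i}+\sum_{j>i}\beta_j\frac{\partial\zeta_j}{\partial y_i}\frac{\zeta^\beta}{\zeta_j},
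\qquad\frac{\partial\zeta_j}{\partial y_i}\in\mathbb R[\zeta].
\]
All exponents in the sum are lexicographically larger than that of $\zeta^\beta/\zeta_i$. So if $\beta_i<0$, differentiation lowers the $i$th coordinate of the least exponent by one and keeps its coefficient nonzero. Iterating gives $\mathcal DS\ne0$.
\end{proof}

\subsection{Completeness of the tests}\label{app:tests}

Fix a pair $(\gamma,\ell)$ and a chain of closed sets. In a relaxed model, $P_{X_0}P_{X_1}\cdots P_{X_k}$ acts on functions of $x_\ell$ as a Markov kernel $\nu_\bX(\cdot\mid\xi)$, where $\xi$ is a state of $X_0$. We write $\nu_\emptyset$ for the kernel of the empty chain.

\begin{lemma}\label{lem:complete}
For any order of deletions, the following hold.
\begin{enumerate}
\item[(a)] $\bX$ passes the critic test if and only if $\nu_\bX=\nu_\emptyset$ in all relaxed models.
\item[(b)] $\bX$ passes the baseline test if and only if $\nu_\bX(\cdot\mid\xi)$ is independent of $\xi_v$ in all relaxed models.
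\end{enumerate}
\end{lemma}
\begin{proof}
The forward implications are proved as in Lemma~\ref{lem:sound}. For the converses, we may assume the chain is tight.

(a) By Lemmas~\ref{lem:value}, \ref{lem:reduced} and \ref{lem:rigid}, $\Gamma(\bX)$ is isomorphic to the diagram of the empty chain. So there are no cuts, and each type has at most one vertex. Fix $t\in[1,k]$. The vertex of a node in $\An(X_0)\cap\An(X_{t+1})$ occupies layers $0,\dots,t$, so that node lies in $\An(X_t)$.

Now let $w$ be a hidden node of $X_t$ exposed to $X_0$. Then $w\in\An(X_0)$, so its vertex and its factor occupy layers $0,\dots,t$. If $w\in X_j$ for some $j<t$, choose $i\le t$ with $w\in X_{i-1}\setminus X_i$. Otherwise $w$ has a child $u\in\An(X_0)\setminus\An(X_t)$, and we choose $i\le t$ with $u\in\An(X_{i-1})\setminus\An(X_i)$. In both cases $b_i(w)$ is active for $X_{i-1}$. By Lemma~\ref{lem:prop}, $b_t(w)$ is inactive for $X_{t+1}$. Lemma~\ref{lem:block}(d) now gives $X_0\perp X_{t+1}\mid X_t$.

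(b) The hypothesis implies that $\bX$ has the same kernel as $(K_\gamma,X_1,\dots,X_k)$. Tighten the latter chain. Its first set is contained in $K_\gamma$, so in its diagram the terminal vertex of type $v$ lies in only one factor. By the same three lemmas, this also holds in $\Gamma(\bX)$. Let that vertex and factor occupy layers $0,\dots,j$ of $\Gamma(\bX)$. The node $v$ has no child in these layers.

Suppose $v\in\An(X_1)$. Then $v\in X_1$, and $j\ge1$ because $v\neq\ell$. Moreover $v\in X_j\setminus X_{j+1}$. By (T), $b_j(v)$ is active for $X_{j+1}$. It thus has a hidden node, which forces $\fa(v)\not\subseteq X_j$. Since $\fa(v)\subseteq X_0$, there is a first $i\in[1,j]$ with $\fa(v)\not\subseteq X_i$. Then $b_i(v)$ is active for $X_{i-1}$, contradicting Lemma~\ref{lem:prop}.
\end{proof}

\begin{proof}[Proof of Property~\ref{prop:tests}]
With $n$ nodes there are at most $kn$ deletions. Each is found by at most $2kn$ d-separation queries, which take polynomial time \citep{geiger1990}. Lemma~\ref{lem:complete} shows that the order is irrelevant. If a chain passed both tests, the same lemma would show that the empty chain passes the baseline test. That is false, because $v\prec\ell$.
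\end{proof}

\subsection{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The series for $A_{v\ell}$ converges in $L^2$. By Lemma~\ref{lem:sound},
\begin{equation}\label{eq:split}
\widehat G_{\gamma\ell}-c_{\gamma\ell}G_{\gamma\ell}=\sum_{\bX\text{ faulty}}\alpha_{v\ell}(\bX)\,\E[s_\gamma V(\bX;\ell)] .
\end{equation}
The claim follows from $|V(\bX;\ell)|\le\|\ell\|_\infty$.

(ii) Write $\widehat G^*_{\gamma\ell}=c_{\gamma\ell}G^*_{\gamma\ell}+r_{\gamma\ell}\rho_{\gamma\ell}$ with $|\rho_{\gamma\ell}|\le1$. For each pair fix a finite list of faulty chains, and close their sets. By \eqref{eq:split} and summability, it suffices to find finite normalized models in which $G_{\gamma\ell}\to G^*_{\gamma\ell}$ and $\E[s_\gamma V(\bX;\ell)]\to\rho_{\gamma\ell}$ for every listed chain.

\emph{Separating the laws.} A \emph{probe} for $\gamma$ is a relaxed model together with two states $\xi^+,\xi^-$ of $X_\gamma$, possibly equal, that agree on $K_\gamma$. Put $\nu^\pm_\bX=\nu_\bX(\cdot\mid\xi^\pm)$. Each pair then has four families of laws of $x_\ell$:
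\[
\{\nu_\emptyset^+\},\qquad\{\nu_\emptyset^-\},\qquad\{\nu_\bX^+:\bX\text{ listed}\},\qquad\{\nu_\bX^-:\bX\text{ listed}\}.
\]
We want these families to be disjoint and to avoid the marginal law of $x_\ell$. By Lemma~\ref{lem:complete}, each required inequality holds in some probe:
\begin{itemize}
\item Let $\bX$ be listed. Take $\xi^+=\xi^-$ at a state where $\nu_\bX\ne\nu_\emptyset$. Then $\nu_\bX^\pm\ne\nu_\emptyset^\pm$.
\item Let $\bX$ be listed or empty. In some relaxed model $\nu_\bX(\cdot\mid\xi)\ne\nu_\bX(\cdot\mid\xi')$ for two states that agree on $K_\gamma$. For any $\bX'$, taking $\xi^-=\xi$ and a suitable $\xi^+\in\{\xi,\xi'\}$ gives $\nu^+_\bX\ne\nu^-_{\bX'}$.
\item In that same model, a suitable $\xi^+=\xi^-\in\{\xi,\xi'\}$ makes $\nu_\bX^\pm$ differ from the marginal law.
\end{itemize}
By continuity these probes can be taken rational. In an independent product of probes, each node carries the tuple of its states, and all the laws above are product measures. Product measures differ as soon as one factor differs. So a single probe $\mathcal M_\gamma$ achieves all the inequalities, for all costs.

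Let $\mathcal M$ be the product of the $\mathcal M_\gamma$ over all channels. Extend each law $\nu_\bX^\pm$ of $\mathcal M_\gamma$ to a law $\tilde\nu^\pm_{\gamma\bX}$ of $x_\ell$ in $\mathcal M$, by using the marginal law in the other coordinates. It differs from the marginal law in coordinate $\gamma$ and in no other. So for each $\ell$, the extended families of all the channels are pairwise disjoint.

\emph{Amplification.} Work in the $n$th power of $\mathcal M$. Let $E_\gamma^\pm$ be the event that $X_\gamma$ has state $\xi^\pm$ in all $n$ copies of $\mathcal M_\gamma$, and put
\[
f_\gamma=\frac12\left(\frac{\mathbf 1_{E_\gamma^+}}{\Pr(E_\gamma^+)}-\frac{\mathbf 1_{E_\gamma^-}}{\Pr(E_\gamma^-)}\right).
\]
Then $\E|f_\gamma|\le1$. Also $P_{K_\gamma}f_\gamma=0$, because $\xi^+$ and $\xi^-$ agree on $K_\gamma$. For every function $g$ of $x_\ell$,
\begin{equation}\label{eq:amp}
\E[f_\gamma P_{X_1}\cdots P_{X_k}g]=\frac12\int g\,d(\tilde\nu^+_{\gamma\bX})^{\otimes n}-\frac12\int g\,d(\tilde\nu^-_{\gamma\bX})^{\otimes n}.
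\end{equation}
Label the four extended families of $(\gamma,\ell)$ by $G^*_{\gamma\ell}$, $-G^*_{\gamma\ell}$, $\rho_{\gamma\ell}$ and $-\rho_{\gamma\ell}$, in that order. Among the finitely many labeled laws of $x_\ell$, take one nearest to the empirical distribution of the $n$ coordinates, and let $g_\ell$ be its label. By the law of large numbers, \eqref{eq:amp} with $g=g_\ell$ tends to $G^*_{\gamma\ell}$ for the empty chain and to $\rho_{\gamma\ell}$ for each listed chain. Change $g_\ell$ by at most $1/n$ to make it injective with values in $[-1,1]$. Lemma~\ref{lem:real} then gives the required models.

(iii) Apply (ii) with $G^*_{\gamma\ell}=\pm1$ chosen so that $(c_{\gamma\ell}-1)G^*_{\gamma\ell}=|1-c_{\gamma\ell}|$, and with $\widehat G^*_{\gamma\ell}=c_{\gamma\ell}G^*_{\gamma\ell}+|r_{\gamma\ell}|$. By \eqref{eq:bias}, this gives the lower bound. Under the sign condition $\bar r_{\gamma\ell}=|r_{\gamma\ell}|$, and (i) together with $|G_{\gamma\ell}|\le1$ gives the matching upper bound.
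\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Lemma~\ref{lem:sound} shows that (c) implies (a), and (a) implies (b). Assume (b). The lower bound in Theorem~\ref{thm:main}(iii) gives $c_{\gamma\ell}=1$ and $r_{\gamma\ell}=0$ for every pair. Write $c_{\gamma\ell}=c_Q-c_B$, where $c_Q\le1$ and $c_B\ge0$ are the weights in $Q_{v\ell}$ and $B_{v\ell}$ of the chains that pass the critic test. Then $c_Q=1$ and $c_B=0$. Hence $-r_{\gamma\ell}$ is the weight of the faulty chains in $B_{v\ell}$, and it is zero. This is (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gae}]
The channel into $a_t$ has source $\{o_t,a_t\}$, and the windows are closed. The chains in $V_t$ begin with $W_t$ and pass the baseline test. The critic $Q_t$ is a convex combination of chains $(W_{j_1},\dots,W_{j_k})$ with $t<j_1<\dots<j_k<T$.

If all $j_i\le t+m$, each set contains the source. The chain then passes the critic test, by the tower property and Lemma~\ref{lem:complete}. Otherwise the path $a_t\to z_{t+1}\to\dots\to z_T\to\ell$ avoids $W_{j_k}$, so the critic test fails. The baseline test fails too, by Lemma~\ref{lem:sound}: if all states and observations after time $t$ copy $a_t$ and $\ell=z_T$, the value of the chain is $a_t$, which can be correlated with the score.

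So $1-c=r\ge0$, where $r$ is the weight of the chains that use a time after $t+m$. Put $n=T-1-t$. If $n\le m$, then $r=0$. Otherwise regression on returns gives
\[
r=(1-\lambda)\sum_{i=m}^{n-1}\lambda^i=\lambda^m-\lambda^n .
\]
At the TD$(\lambda)$ fixed point, each of the times $t+1,\dots,T-1$ enters the chain independently with probability $1-\lambda$, so $r=1-\lambda^{n-m}$. Theorem~\ref{thm:main}(iii) gives the result after summing $2r$ over $t$.
\end{proof}

\end{document}
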